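\documentclass[11pt,onecolumn]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{setspace}
\newenvironment{proof}{{\em Proof.} }{\hfill$\Box$\vspace{0.1in}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\title{On the strong NP-hardness of scheduling with time restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Braun, Chung and Graham \cite{BCG14} introduced the problem of minimizing the makespan of $n$ jobs on one processor when every time interval of unit length may meet at most $B$ jobs. Zhang, Chen, Chen and Chen \cite{ZCCC17} proved it NP-hard in the ordinary sense for $B=2$, and asked whether it is strongly NP-hard for a constant $B\geq 3$ or for an input $B$. We prove that it is strongly NP-hard for every fixed $B\geq 2$, so that no such $B$ admits an FPTAS unless P=NP. For every fixed $B\geq 4$, we further prove that no polynomial-time algorithm has additive error at most $n^{1/11}$ unless P=NP. The condition $B\geq4$ is sharp: additive error $1/2$ is known to be achievable for $B=2$, and we achieve $4/3$ for $B=3$.

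\vskip 2mm\noindent\textbf{Keywords:} Single-processor scheduling; Time restrictions; Strong NP-hardness; Additive approximation
\vskip 2mm\noindent\textbf{Mathematics Subject Classification (2020):} 90B35, 90C27, 68Q17
\end{abstract}

\section{Introduction}
The problem of \textit{scheduling with time restrictions} is due to Braun, Chung and Graham \cite{BCG14}. A single processor has to execute $n$ jobs, one after another and without preemption. The schedule must obey the \textit{$B$-constraint} for a given integer $B\geq 2$: each interval of the form $[x,x+1)$ meets at most $B$ jobs. The objective is the makespan. We write $C^T$ for the makespan of a schedule $T$ and $C^*$ for the optimum.

The constraint describes a system with $B$ identical auxiliary resources, where a job holds one resource while it runs and the resource then needs one time unit to recover. If the resources are regarded as machines and the processor as a server that loads them, one obtains parallel machine scheduling with a single server \cite{HPS00,BDKKW02} and equal processing times. The connection between the two models was studied by Benmansour, Braun and Hanafi \cite{BBH19}.

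Braun, Chung and Graham \cite{BCG14,BCG16} analyzed list scheduling and LPT, and proved NP-hardness when $B$ belongs to the input. Zhang, Ye, Chen and Chen \cite{ZYCC17} constructed schedules with $C^T\leq C^*+\frac12$ for $B=2$, with $C^T\leq \frac{B}{B-1}C^*+2$ for $B=3,4$, and with $C^T\leq\frac54C^*+2$ for larger $B$. The work closest to ours is that of Zhang, Chen, Chen and Chen \cite{ZCCC17}. They proved NP-hardness for $B=2$ by a reduction from the partition problem with a cardinality constraint, and gave a PTAS for constant $B$. Ordinary NP-hardness is also shown in \cite{BBH19} and, for the two-machine server problem with equal processing times, in \cite{BDKKW02}. Jaykrishnan and Levin \cite{JL21} improved the PTAS to an EPTAS, in which both $B$ and the number of processors may belong to the input. They noted that their general problem has no FPTAS unless P=NP because it contains $P||C_{\max}$, an argument that does not apply to one processor. It was asked in \cite{ZCCC17} whether the single-processor problem is strongly NP-hard for a constant $B\geq 3$ or for an input $B$. To our knowledge this has remained open, as has the same question for $B=2$.

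In this paper we show that the problem is strongly NP-hard for every fixed $B\geq 2$. Hence, unless P=NP, there is no pseudo-polynomial algorithm, and the EPTAS of \cite{JL21} cannot be replaced by an FPTAS even for one processor and $B=2$. For every fixed $B\geq4$, we show that no polynomial-time algorithm guarantees even $C^T\leq C^*+n^{1/11}$ unless P=NP. For $B=3$, in contrast, we give a permutation with $C^T\leq C^*+\frac43$. Section 2 fixes the notation and collects three lemmas. Section 3 proves strong NP-hardness, Section 4 treats additive errors, and Section 5 concludes.

\section{Problem description}
An instance consists of jobs $S_1,\ldots,S_n$, where $n>B$ and $S_i$ has execution time $s_i\geq0$. A job with $s_i=0$ is called a \textit{zero-job}. In order to work with integers we rescale time as in \cite{ZCCC17}, so that the intervals in the $B$-constraint have length $U$ instead of $1$.

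Let $T=(S_{[1]},\ldots,S_{[n]})$ be a permutation of the jobs. Start times $\alpha_1,\ldots,\alpha_n\geq0$ for the jobs in this order are feasible if
\begin{equation}\label{feas}
\alpha_{i+1}\geq\alpha_i+s_{[i]}\quad(i<n),\qquad
\alpha_{i+B}\geq\alpha_i+s_{[i]}+U\quad(i\leq n-B).
\end{equation}
For positive execution times the second condition is exactly the $B$-constraint, and for zero-jobs it is the convention of \cite{BCG14,ZCCC17}. The earliest feasible schedule has completion times
\begin{equation}\label{rec}
C_{[i]}=\begin{cases}
s_{[1]}+\cdots+s_{[i]}, & i\leq B,\\
\max\{C_{[i-1]},\,C_{[i-B]}+U\}+s_{[i]}, & i>B.
\end{cases}
\end{equation}
Its makespan is $C^T=C_{[n]}$, and its total idle time is $I^T=C^T-\sum_{i=1}^n s_i$.

A \textit{window} of $T$ is a set of $B-1$ consecutive jobs. For $1\leq i\leq n-B+2$, the \textit{sum} and the \textit{deficit} of the $i$th window are
$$\sigma_i=s_{[i]}+\cdots+s_{[i+B-2]},\qquad \delta_i=\max\{0,U-\sigma_i\}.$$
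The deficits determine the idle time as follows.

\begin{lem}\label{idle}
$I^T$ is the maximum of $\sum_{i\in J}\delta_i$ over all sets $J\subseteq\{2,\ldots,n-B+1\}$ whose elements differ pairwise by at least $B$. In particular,
\begin{equation}\label{sandwich}
\frac1B\sum_{i=2}^{n-B+1}\delta_i\leq I^T\leq\sum_{i=2}^{n-B+1}\delta_i.
\end{equation}
\end{lem}
\begin{proof}
Put $I_j=C_{[j]}-\sum_{i\leq j}s_{[i]}$. By (\ref{rec}), $I_j=0$ for $j\leq B$, and
$$I_j=\max\{I_{j-1},\,I_{j-B}+U-\sigma_{j-B+1}\}$$
for $j>B$. Since $I_{j-1}\geq I_{j-B}$, we may replace $U-\sigma_{j-B+1}$ by $\delta_{j-B+1}$. By induction, $I_j$ is the stated maximum taken over $J\subseteq\{2,\ldots,j-B+1\}$. The upper bound in (\ref{sandwich}) is then immediate, and the lower bound follows by letting $J$ run through the $B$ residue classes modulo $B$.
\end{proof}

The next lemma allows us to eliminate zero-jobs from our reductions.

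\begin{lem}\label{shift}
If $q\geq 0$ is added to every execution time and $(B-1)q$ is added to $U$, then the makespan of every permutation increases by exactly $nq$.
\end{lem}
\begin{proof}
No deficit changes, so by Lemma \ref{idle} the idle time does not change.
\end{proof}

Suppose now that $n=BR$ for an integer $R$. For $1\leq t\leq R$ and $1\leq r\leq B$, we say that the job in position $(t-1)B+r$ belongs to \textit{round} $t$ and to \textit{class} $r$. Let $P_r(t)$ be the total execution time of the jobs of class $r$ in the first $t$ rounds, with $P_r(0)=0$. Each class gives a lower bound on the makespan; for $B=2$ these bounds underlie the reduction in \cite{ZCCC17}. We need to know when all of them are attained.

\begin{lem}\label{tight}
Let $n=BR$ and $\sum_{i=1}^n s_i=BQ$. A permutation $T$ has $C^T\leq (R-1)U+Q$ if and only if

(a) $P_r(R)=Q$ for $1\leq r\leq B$;

(b) $P_r(t)\leq P_{r+1}(t-1)$ for $1\leq r<B$ and $1\leq t\leq R$;

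(c) $P_B(t)\leq P_1(t)+U$ for $1\leq t\leq R$.
\end{lem}
\begin{proof}
By the second condition in (\ref{feas}), the job in round $t$ and class $r$ starts no earlier than
\begin{equation}\label{start}
(t-1)U+P_r(t-1).
\end{equation}
Thus $C^T\geq(R-1)U+P_r(R)$ for every $r$. The numbers $P_r(R)$ have average $Q$. Hence $C^T\leq(R-1)U+Q$ implies (a). It also implies that every job starts exactly at time (\ref{start}), since any delay would carry over to the last job of its class. For these start times, the first condition in (\ref{feas}) is (b) together with (c) for $t<R$. For $t=R$, (c) follows from (a).

Conversely, if (a)--(c) hold, then the start times (\ref{start}) satisfy (\ref{feas}) and give makespan $(R-1)U+Q$.
\end{proof}

\section{Strong NP-hardness of the single-processor problem}
Our main result is the following.

\begin{thm}\label{main}
For every fixed $B\geq2$, the single-processor problem with time restrictions is strongly NP-hard. For every fixed $\eta\in(0,1)$, this remains true when all execution times lie between $(1-\eta)\frac{U}{B-1}$ and $(1+\eta)\frac{U}{B-1}$.
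\end{thm}

The reduction starts from the following strongly NP-complete problem \cite{GJ79}.

\textbf{3-Partition Problem:}

The input consists of positive integers $A,a_1,\ldots,a_{3m}$ with $A/4<a_j<A/2$ and $\sum_j a_j=mA$. Can $a_1,\ldots,a_{3m}$ be divided into $m$ triples, each of sum $A$?

From such an input we build the following scheduling instance.

\noindent Parameters: $L=2m+1$; $W=LA$; $U=W+m$; $R=(B+2)m+1$.

\noindent Jobs: $n=BR$ in all, namely
\begin{itemize}
\item $3m$ \textit{partition jobs}, with execution times $La_1,\ldots,La_{3m}$;
\item $(B-2)m$ \textit{full jobs}, each with execution time $W$;
\item $m$ \textit{marked jobs}, each with execution time $W-1$;
\item one \textit{key job}, with execution time $m$;
\item $(B-1)R$ zero-jobs.
\end{itemize}

\noindent Threshold: $y=(R-1)U+mW$.

\noindent Question: is $C^*\leq y$?

The execution times add up to $BmW$, so Lemma \ref{tight} applies with $Q=mW$. The marked jobs are meant to separate the triples. The difficulty is that long jobs could be placed next to each other, where they would separate nothing. The key job prevents this: it alone can cancel the residues of the marked jobs modulo $L$, and so it forces all of them into one class.

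\begin{lem}\label{ifpart}
If the 3-Partition instance has a solution, then $C^*\leq y$.
\end{lem}
\begin{proof}
Divide the first $R-1$ rounds into $m$ periods of $B+2$ rounds each. In period $k$, place the following jobs.
\begin{itemize}
\item In its rounds $1,2,3$, the three partition jobs of the $k$th triple go to class $B$.
\item In its round $3+j$, for $1\leq j\leq B-2$, a full job goes to class $B-j$.
\item In its round $B+2$, a marked job goes to class $1$.
\end{itemize}
The key job goes to class $1$ in round $R$, and zero-jobs fill all other positions. We check the conditions of Lemma \ref{tight}.

At the end of period $k$ we have $P_1=k(W-1)$ and $P_r=kW$ for $r\geq2$. The key job brings $P_1$ to $mW$, so (a) holds.

Since $P_{r+1}$ is nonnegative and nondecreasing, (b) needs to be checked only in rounds where $P_r$ increases. For $r<B$, there is one such round in period $k$. It brings $P_r$ to at most $kW$, and $P_{r+1}$ has reached $kW$ in the preceding round. In round $R$ we have $P_1(R)=mW=P_2(R-1)$. Thus (b) holds.

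Throughout period $k$,
$$P_B(t)-P_1(t)\leq kW-(k-1)(W-1)=W+k-1\leq U,$$
and $P_B(R)=P_1(R)$. Thus (c) holds.
\end{proof}

\begin{lem}\label{onlyifpart}
If $C^*\leq y$, then the 3-Partition instance has a solution.
\end{lem}
\begin{proof}
Take a permutation with makespan at most $y$. It satisfies (a)--(c) of Lemma \ref{tight}. In particular, every class has total execution time $mW$, which is divisible by $L$.

The execution times of all jobs other than the marked jobs and the key job are divisible by $L$. A class that contains $j$ marked jobs but not the key job therefore has a total congruent to $-j$ modulo $L$. As $0\leq j\leq m<L$, this forces $j=0$. Hence all marked jobs lie in the class $\rho$ of the key job. Together these jobs have execution time $m(W-1)+m=mW$, so the other jobs of class $\rho$ are zero-jobs. For $r\neq\rho$, every $P_r(t)$ is a multiple of $L$.

By (b), (c) and the monotonicity of each $P_r$,
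\begin{equation}\label{order}
P_1(t)\leq P_2(t)\leq\cdots\leq P_B(t)\leq P_1(t)+U\qquad(0\leq t\leq R).
\end{equation}
Fix $k\in\{1,\ldots,m\}$, and let $t$ be the round of the $k$th marked job. Then $P_\rho(t-1)=(k-1)(W-1)+\theta$ and $P_\rho(t)=k(W-1)+\theta$, where $\theta\in\{0,m\}$ accounts for the key job. Therefore
\begin{equation}\label{near}
|P_\rho(t-1)-(k-1)W|\leq m,\qquad |P_\rho(t)-kW|\leq m.
\end{equation}
If $r>\rho$, then (b), (\ref{order}) and (\ref{near}) give
$$kW-m\leq P_\rho(t)\leq P_r(t-1)\leq P_\rho(t-1)+U\leq kW+2m.$$
Since $L>2m$, the only multiple of $L$ in this range is $kW$, and so $P_r(t-1)=kW$. If $r<\rho$, the same facts give
$$(k-1)W-2m\leq P_\rho(t)-U\leq P_r(t)\leq P_\rho(t-1)\leq (k-1)W+m,$$
and so $P_r(t)=(k-1)W$.

Recall that $P_r(0)=0$ and $P_r(R)=mW$. We conclude that for every $r\neq\rho$, the function $P_r$ takes each of the values $0,W,\ldots,mW$. Thus the jobs outside class $\rho$, which include all partition jobs, split into groups of total execution time $W$. A group that contains a partition job cannot contain a full job, so the numbers $a_j$ of its partition jobs add up to $A$. There are exactly three of them, because $A/4<a_j<A/2$. These triples solve the 3-Partition instance.
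\end{proof}

The construction has $O(B^2m)$ jobs, and all execution times are integers between $0$ and $U=O(mA)$. Lemmas \ref{ifpart} and \ref{onlyifpart} therefore prove the first statement of Theorem \ref{main}. For the second, apply Lemma \ref{shift} with $q=\lceil1/\eta\rceil U$, and let $U'=U+(B-1)q$. Every new execution time lies in $[q,q+U]$, and so does $U'/(B-1)$. They differ by at most $U\leq\eta U'/(B-1)$. This completes the proof of Theorem \ref{main}.

\begin{cor}\label{nofptas}
Unless P=NP, there is no fixed $B\geq2$ for which the problem admits a pseudo-polynomial algorithm or an FPTAS.
\end{cor}
\begin{proof}
The first assertion is immediate. In the instances above, all makespans are integers and $y$ is polynomial in $m$ and $A$. An FPTAS run with accuracy $1/(y+1)$ would decide whether $C^*\leq y$, and would thus solve 3-Partition in pseudo-polynomial time.
\end{proof}

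In the single-server problem with equal processing times, job $j$ needs a setup of length $s_j$, which occupies both the server and a machine. It is then processed on that machine for time $p$, which is part of the input.

\begin{cor}\label{server}
For every fixed number $B\geq2$ of identical machines, makespan minimization with a single server and equal processing times is strongly NP-hard. In particular, $P2,S1|p_j=p|C_{\max}$ is strongly NP-hard.
\end{cor}
\begin{proof}
Take an instance from Theorem \ref{main} with positive execution times, use these as setup times, and let $p=U$. In any schedule, order the jobs by their setups. Among any $B+1$ consecutive jobs two share a machine, so the start times of the setups satisfy (\ref{feas}). Conversely, any start times satisfying (\ref{feas}) are realized by assigning the jobs to the machines cyclically. Hence the optimal makespan is $C^*+p$.
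\end{proof}

\section{Additive errors for any constant $B\geq 3$}
Theorem \ref{main} does not exclude algorithms with error $O(U)$, and for $B=2$ such an algorithm exists \cite{ZYCC17}. The following two theorems settle the remaining values of $B$.

\begin{thm}\label{additive}
Let $B\geq4$ be fixed. Unless P=NP, no polynomial-time algorithm always finds a permutation $T$ with $C^T\leq C^*+n^{1/11}U$. This holds even if $U$ and the execution times are positive integers given in unary.
\end{thm}

\begin{thm}\label{three}
Let $B=3$ and $s_1\leq\cdots\leq s_n$. The permutation
$$Z=(S_1,S_n,S_2,S_{n-1},S_3,\ldots),$$
which can be found in $O(n\log n)$ time, satisfies $C^Z\leq C^*+\frac43U$.
\end{thm}

\subsection{Proof of Theorem \ref{additive}}
We use a result of Dinur, Guruswami, Khot and Regev \cite{DGKR05}. A vertex cover of a hypergraph is a set of vertices that meets every edge.

\begin{lem}[\cite{DGKR05}]\label{dgkr}
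For all fixed $h\geq3$ and $\epsilon\in(0,\frac14)$, it is NP-hard to distinguish $h$-uniform hypergraphs on a vertex set $V$ that have a vertex cover of size at most $(\frac1{h-1}+\epsilon)|V|$ from those in which every vertex cover has size at least $(1-\epsilon)|V|$.
\end{lem}
This form of the result appears under ``Location of the gap'' in the introduction of the arXiv version of \cite{DGKR05}. It is stated there with vertex weights, which are removed by duplicating vertices, as noted in the same introduction.

Put $\tau=240B$. By Lemma \ref{dgkr}, with $h$ large and $\epsilon$ small, the following problem is NP-hard.

\textbf{Gap Vertex Cover Problem:}

Given a hypergraph with vertex set $V$ and nonempty edges $E_1,\ldots,E_f$, where $f\geq 1$, distinguish the case that some vertex cover has size at most $|V|/\tau^2$ from the case that every vertex cover has size at least $|V|/2$.

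An \textit{incidence} is a pair $(v,j)$ with $v\in E_j$. Let $M=\sum_j|E_j|$ be the number of incidences, and note that $f\leq M$. We may assume that
\begin{equation}\label{pad}
|V|=g^2,\qquad \tau\mid g,\qquad M\leq g^{17/8},\qquad g\geq g_0,
\end{equation}
where $g_0$ is a constant depending on $B$, to be chosen later. Indeed, suppose the given hypergraph has $v_0$ vertices and $M_0$ incidences. Let $g$ be the least multiple of $\tau v_0$ that is at least $\max\{M_0^8,g_0\}$, and take $g^2/v_0$ disjoint copies. This preserves the relative size of a minimum vertex cover and gives $M\leq M_0g^2\leq g^{17/8}$.

Identify the vertices $v$ with the points $(x_v,y_v)$ of the grid $\{g+1,\ldots,2g\}\times\{1,\ldots,g\}$, and number the incidences $1,\ldots,M$. We design the jobs so that, in any permutation with little idle time, the windows visit all grid points of a vertex cover. The idle time then measures the length of this tour up to constant factors. Execution times are encoded by digits, in the usual manner of numerical reductions \cite{GJ79}.

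\noindent Parameters: $\Lambda=4M$; $\Gamma=200M^3$; $U=60g\Gamma$; $G=(B-1)g^2\Gamma$; $N=(3M-f)G$.

\noindent Execution times: a job with \textit{label} $(z_1,z_2,z_3)\in\mathbb{Z}^3$ has execution time
$$U/3+z_1\Gamma+z_2\Lambda+z_3.$$

\noindent Jobs: if $(v,j)$ is the $i$th incidence, there are $G$ jobs of each of the following six types, with the labels shown.
$$\begin{array}{ll}
\mathbf a_i=(x_v,\ M+i,\ 0), & \mathbf a_i'=(-x_v,\ -M-i,\ -j),\\
\mathbf b_i=(y_v,\ 0,\ 0), & \mathbf b_i'=(-y_v,\ 0,\ 0),\\
\mathbf c_i=(-x_v-y_v,\ -M-i,\ 0),\qquad & \mathbf c_i'=(x_v+y_v,\ M+i,\ j).
\end{array}$$
For each edge $E_j$, there are $(|E_j|-1)G$ jobs of each of the three types
$$\mathbf t_j=(0,0,j),\qquad \mathbf t_j'=(0,0,-j),\qquad \mathbf o_j=(0,0,0).$$
This makes $3N$ labelled jobs. In addition there are $(B-4)N$ unlabelled zero-jobs, so $n=(B-1)N$.

The labels of all jobs add up to zero, so the total execution time is $NU$. Every label satisfies
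\begin{equation}\label{digits}
|z_1|\leq3g,\qquad |z_3|\leq M,\qquad |z_2\Lambda+z_3|\leq 9M^2.
\end{equation}
Call a window \textit{exact} if its sum is $U$. An exact window \textit{visits} the vertex $v$ if its labelled jobs have the labels $\mathbf a_i,\mathbf b_i,\mathbf c_i$, where the $i$th incidence has vertex $v$.

\begin{lem}\label{exact}
Let $(v,j)$ be the $i$th incidence. An exact window that contains a job of type $\mathbf a_i$ either visits $v$, or has precisely three labelled jobs, of types $\mathbf a_i,\mathbf a_i',\mathbf t_j$.
\end{lem}
\begin{proof}
By (\ref{digits}), the execution time of a labelled job differs from $U/3$ by less than $5g\Gamma=U/12$. It thus lies strictly between $U/4$ and $U/2$, and an exact window contains precisely three labelled jobs. Since $27M^2<\Gamma$ and $3M<\Lambda$, their labels add up to the zero vector.

Every nonzero second coordinate has absolute value in $(M,2M]$, and three such numbers cannot add up to zero. Hence one of the two companions of the job of type $\mathbf a_i$ has second coordinate $-M-i$. Its type is $\mathbf c_i$ or $\mathbf a_i'$. In the first case the remaining label is $-\mathbf a_i-\mathbf c_i=\mathbf b_i$. In the second case it is $(0,0,j)$, which only jobs of type $\mathbf t_j$ have.
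\end{proof}

\begin{lem}\label{yes}
If some vertex cover has size at most $g^2/\tau^2$, then some permutation $T$ has
$$I^T\leq\Big(\frac{g^2}{40B}+20g\Big)\Gamma.$$
\end{lem}
\begin{proof}
For every edge, select one of its incidences whose vertex is in the cover. Let $(v,j)$ be the $i$th incidence. If it is selected, form $G$ ordered triples of jobs of each of the kinds
$$(\mathbf a_i,\mathbf c_i,\mathbf b_i),\qquad(\mathbf a_i',\mathbf c_i',\mathbf b_i').$$
Otherwise, form $G$ triples of each of the kinds
$$(\mathbf a_i,\mathbf a_i',\mathbf t_j),\qquad(\mathbf b_i,\mathbf b_i',\mathbf o_j),\qquad(\mathbf c_i',\mathbf c_i,\mathbf t_j').$$
This uses each labelled job once, and each triple has total execution time $U$. Append $B-4$ zero-jobs to each triple to obtain a block of $B-1$ jobs. The permutation $T$ is a concatenation of these blocks, in which blocks of the same kind are consecutive.

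Define the \textit{point} of a block as the pair formed by the first coordinates of its first and third labels. Consider two consecutive blocks whose triples have execution times $(p,q,r)$ and $(p',q',r')$. The windows starting at the second and third jobs of the former block have sums $U+p'-p$ and $U+r-r'$. All other windows within the two blocks are exact. So their deficits add up to at most $|p-p'|+|r-r'|$. This is zero if the blocks are of the same kind. Otherwise, by (\ref{digits}), it is at most $\Gamma d+36M^2$, where $d$ is the $\ell_1$-distance between their points. There are at most $3M$ kinds, so (\ref{sandwich}) gives
\begin{equation}\label{tour}
I^T\leq \Gamma\ell+108M^3\leq\Gamma(\ell+1),
\end{equation}
where $\ell$ is the $\ell_1$-length of the path through the points of the blocks in their order in $T$.

It remains to choose this order. The blocks of unselected incidences have their points in $[1,3g]\times\{0\}$, and can be traversed with length at most $3g$. The blocks of the kinds $(\mathbf a_i,\mathbf c_i,\mathbf b_i)$ have the points $(x_v,y_v)$ with $v$ in the cover. For these we use the classical strip method \cite{Few55}. Cut the grid into $g/\tau$ strips of $\tau$ rows, and sweep their bottom rows in alternating directions. The sweep has length at most $g^2/\tau+g$ and passes within distance $\tau$ of each of the at most $g^2/\tau^2$ points. By the triangle inequality, these points can be traversed with length at most $3g^2/\tau+g$. The same holds for the blocks of the kinds $(\mathbf a_i',\mathbf c_i',\mathbf b_i')$, whose points are $(-x_v,-y_v)$.

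All points lie in $[-2g,3g]\times[-g,g]$, so joining the three paths adds at most $14g$. Hence $\ell\leq 6g^2/\tau+19g$. The lemma follows from (\ref{tour}) and $\tau=240B$.
\end{proof}

\begin{lem}\label{no}
If every vertex cover has size at least $g^2/2$, then every permutation $T$ has
$$I^T\geq\Big(\frac{g^2}{20B}-45g\Big)\Gamma.$$
\end{lem}
\begin{proof}
Let $D=\sum_{l=1}^{n-B+2}|\sigma_l-U|$. We first show that $D\geq g^2\Gamma/10$. Suppose not, and cut $T$ into $N$ disjoint windows. All window sums are integers, so at most $D$ of these windows are not exact. Together they contain at most $(B-1)D<G$ jobs.

Fix an edge $E_j$, and consider the $|E_j|G$ jobs of the types $\mathbf a_i$ that belong to its incidences. Fewer than $G$ of them lie in inexact windows of our partition. At most $(|E_j|-1)G$ of them lie in windows of the partition that have the second form in Lemma \ref{exact}, because each needs its own job of type $\mathbf t_j$. So at least one of them lies in a window that visits a vertex of $E_j$. The visited vertices therefore form a vertex cover, and there are at least $g^2/2$ of them.

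Let $w_l$ be the vector of execution times in the $l$th window of $T$, sorted in nonincreasing order. If this window visits $v$, then the first two entries of $w_l$ are $U/3+x_v\Gamma+(M+i)\Lambda$, for some $i\in\{1,\ldots,M\}$, and $U/3+y_v\Gamma$. Windows that visit different vertices thus have vectors at $\ell_1$-distance at least $\Gamma-M\Lambda\geq\Gamma/2$.

In passing from one window to the next, a single execution time is replaced. All entries of the sorted vector then move weakly in the same direction, so $\|w_{l+1}-w_l\|_1=|\sigma_{l+1}-\sigma_l|$. Choose one window for each visited vertex. The triangle inequality gives
$$\Big(\frac{g^2}{2}-1\Big)\frac\Gamma2\leq\sum_{l=1}^{n-B+1}|\sigma_{l+1}-\sigma_l|\leq 2D.$$
As $g^2\geq10$, this contradicts $D<g^2\Gamma/10$. Hence $D\geq g^2\Gamma/10$.

Each job lies in at most $B-1$ windows, so $\sum_l\sigma_l\leq(B-1)NU=nU$ and $\sum_l(\sigma_l-U)\leq(B-2)U$. Moreover, $|\sigma_l-U|=(\sigma_l-U)+2\delta_l$, and the first and last deficits are at most $U$. By (\ref{sandwich}),
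$$D\leq(B-2)U+4U+2BI^T.$$
Since $\frac{B+2}{2B}U\leq\frac34U=45g\Gamma$, the lemma follows.
\end{proof}

The bounds in Lemmas \ref{yes} and \ref{no} differ by
$$\Big(\frac{g^2}{40B}-65g\Big)\Gamma=\Big(\frac{g}{2400B}-\frac{13}{12}\Big)U.$$
By (\ref{pad}), $n\leq600B^2g^2M^4\leq600B^2g^{21/2}$, so $n^{1/11}=O(g^{21/22})$. We can therefore choose $g_0$ so that the difference exceeds $2n^{1/11}U$ whenever $g\geq g_0$.

Finally, apply Lemma \ref{shift} with $q=1$. This makes all execution times positive, preserves the idle time of every permutation, and at most doubles $U$. The number of jobs and all numerical data are polynomial in the size of the hypergraph. An algorithm as in Theorem \ref{additive} would thus solve the Gap Vertex Cover Problem in polynomial time: its idle time would be below the bound of Lemma \ref{no} exactly in the first case. This proves Theorem \ref{additive}.

\subsection{Proof of Theorem \ref{three}}
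Alternating orders such as $Z$ are familiar from solvable cases of the travelling salesman problem \cite{Sup57}, and we use the standard exchange argument of that setting.

Replacing each $s_i$ by $\min\{s_i,U\}$ changes no deficit, so we may assume that $s_n\leq U$. Let $\varphi(x)=\max\{0,U-x\}$ and
$$\Phi=\sum_{j=1}^n\varphi(s_j+s_{n+1-j}).$$
As $B=3$, the deficits of a permutation are $\delta_i=\varphi(s_{[i]}+s_{[i+1]})$ for $1\leq i\leq n-1$.

\begin{lem}\label{lower3}
Every permutation $T$ has $3I^T\geq\Phi-3U$.
\end{lem}
\begin{proof}
By convexity, $\varphi(x+y')+\varphi(x'+y)\leq\varphi(x+y)+\varphi(x'+y')$ whenever $x\leq x'$ and $y\leq y'$. Repeated exchanges show that $\Phi\leq\sum_j\varphi(s_j+s_{\pi(j)})$ for every bijection $\pi$ of $\{1,\ldots,n\}$. Let $\pi$ send each job to its cyclic successor in $T$. Then (\ref{sandwich}) gives
$$\Phi\leq\sum_{i=2}^{n-2}\delta_i+\delta_1+\delta_{n-1}+\varphi(s_{[n]}+s_{[1]})\leq3I^T+3U,$$
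as required.
\end{proof}

\begin{lem}\label{upper3}
The permutation $Z$ has $3I^Z\leq\Phi+U$.
\end{lem}
\begin{proof}
In $Z$ we have $\sigma_{2j-1}=s_j+s_{n+1-j}$ and $\sigma_{2j}=s_{j+1}+s_{n+1-j}\geq\sigma_{2j-1}$, whenever these windows exist. Hence
$$\sum_{i=1}^{n-1}\delta_i\leq2\sum_{j=1}^{\lfloor n/2\rfloor}\varphi(s_j+s_{n+1-j})\leq\Phi.$$
The execution times in the odd positions rise from $s_1$ to $s_{\lceil n/2\rceil}$, and those in the even positions fall from $s_n$ to $s_{\lceil n/2\rceil+1}$. Since $\varphi$ is $1$-Lipschitz,
$$\sum_{i=1}^{n-2}|\delta_{i+1}-\delta_i|\leq\sum_{i=1}^{n-2}|s_{[i+2]}-s_{[i]}|\leq s_n-s_1\leq U.$$
Let $J\subseteq\{2,\ldots,n-2\}$ attain the maximum in Lemma \ref{idle}. For $i\in J$,
$$3\delta_i\leq(\delta_{i-1}+\delta_i+\delta_{i+1})+|\delta_i-\delta_{i-1}|+|\delta_{i+1}-\delta_i|.$$
The sets $\{i-1,i,i+1\}$ with $i\in J$ are disjoint. Summing over $J$ gives $3I^Z\leq\Phi+U$.
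\end{proof}

By Lemmas \ref{lower3} and \ref{upper3}, $C^Z-C^T=I^Z-I^T\leq\frac43U$ for every permutation $T$, which proves Theorem \ref{three}.

\section{Conclusion}
Single-processor scheduling with time restrictions is strongly NP-hard for every fixed $B\geq2$, and hence also when $B$ is part of the input. This answers both parts of the question in \cite{ZCCC17}. Assuming P$\neq$NP, the problem therefore has an EPTAS \cite{JL21} but no FPTAS for each fixed $B\geq 2$, and a constant additive error is achievable in polynomial time exactly when $B\leq3$. We have not tried to optimize the exponent $1/11$ in Theorem \ref{additive}. It would be interesting to determine the best exponent as a function of $B\geq4$.

\begin{thebibliography}{99}
\bibitem{BBH19} R. Benmansour, O. Braun, S. Hanafi. The single-processor scheduling problem with time restrictions: complexity and related problems. \textit{Journal of Scheduling} 22 (2019), 465--471.

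\bibitem{BCG14} O. Braun, F. Chung, R. Graham. Single-processor scheduling with time restrictions. \textit{Journal of Scheduling} 17 (2014), 399--403.

\bibitem{BCG16} O. Braun, F. Chung, R. Graham. Worst-case analysis of the LPT algorithm for single processor scheduling with time restrictions. \textit{OR Spectrum} 38 (2016), 531--540.

\bibitem{BDKKW02} P. Brucker, C. Dhaenens-Flipo, S. Knust, S. A. Kravchenko, F. Werner. Complexity results for parallel machine problems with a single server. \textit{Journal of Scheduling} 5 (2002), 429--457.

\bibitem{DGKR05} I. Dinur, V. Guruswami, S. Khot, O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. \textit{SIAM Journal on Computing} 34 (2005), 1129--1146. arXiv:cs/0304026.

\bibitem{Few55} L. Few. The shortest path and the shortest road through $n$ points. \textit{Mathematika} 2 (1955), 141--144.

\bibitem{GJ79} M. R. Garey, D. S. Johnson. \textit{Computers and Intractability: A Guide to the Theory of NP-Completeness}. Freeman, 1979.

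\bibitem{HPS00} N. G. Hall, C. N. Potts, C. Sriskandarajah. Parallel machine scheduling with a common server. \textit{Discrete Applied Mathematics} 102 (2000), 223--243.

\bibitem{JL21} G. Jaykrishnan, A. Levin. EPTAS for parallel identical machine scheduling with time restrictions. arXiv:2111.06692, 2021.

\bibitem{Sup57} F. Supnick. Extreme Hamiltonian lines. \textit{Annals of Mathematics} 66 (1957), 179--201.

\bibitem{ZCCC17} A. Zhang, Y. Chen, L. Chen, G. Chen. On the NP-hardness of scheduling with time restrictions. arXiv:1703.00575, 2017.

\bibitem{ZYCC17} A. Zhang, F. Ye, Y. Chen, G. Chen. Better permutations for the single-processor scheduling with time restrictions. \textit{Optimization Letters} 11 (2017), 715--724.
\end{thebibliography}

\end{document}
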